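# A universal tester-learner for halfspaces with optimal error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tester-learner pair checks the distributional assumption of an agnostic learning algorithm, so that the learner's output can be trusted whenever the tester accepts. For halfspaces with arbitrary labels, the known pairs with error $\mathrm{opt}+\epsilon$ compare the moments of the data with those of one distribution fixed in advance. The known pairs that accept a large family of distributions reach only error $O(\mathrm{opt})+\epsilon$, for halfspaces through the origin. Whether one pair can have both properties has been open, even with run-time $n^{\mathrm{poly}(1/\epsilon)}$.

We give a single pair that learns arbitrary halfspaces in $\mathbb R^n$ with error $\mathrm{opt}+\epsilon$, accepts *every* isotropic $\Omega(1)$-strongly log-concave distribution, and runs in time $n^{O(1/\epsilon^2)}$. This matches the statistical query lower bound for the Gaussian alone, without any testing. The main step is to show that sum-of-squares of degree $O(1/\epsilon^2)$ certifies anti-concentration at scale $\epsilon$ for all these distributions.

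## 1 Introduction.

### 1.1 Motivation.

Agnostic learners for halfspaces tolerate arbitrary labels, but they need an assumption on the examples. Rubinfeld and Vasilyan [RV23] proposed pairing the learner with a **tester** for that assumption. Their main theorem gives a pair for the standard Gaussian with error $\mathrm{opt}+\epsilon$ and run-time $n^{\tilde O(1/\epsilon^4)}$. Later work went in two directions.

- **Optimal error for one known distribution.** Gollakota, Klivans and Kothari [GKK23] reduced the run-time to $n^{\tilde O(1/\epsilon^2)}$ and allowed any fixed strongly log-concave target. Their tester must be told the moments of the target. It rejects data with other moments, even data on which the learner would succeed.
- **Approximate error for a whole family.** Gollakota, Klivans, Stavropoulos and Vasilyan [GKSV23] introduced **universal** pairs. Theirs runs in polynomial time and accepts all isotropic strongly log-concave distributions, among others. Its error is $O(\mathrm{opt})+\epsilon$, relative to halfspaces through the origin.

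The need to know the target's moments is raised as an open problem in [GKK23]. The updated version of that paper asks for error $\mathrm{opt}+\epsilon$ over a wide family, even in time $n^{\mathrm{poly}(1/\epsilon)}$. We answer this question with run-time $n^{O(1/\epsilon^2)}$ (Theorem 5). Statistical query algorithms need complexity $n^{\Omega(1/\epsilon^2)}$ already for ordinary agnostic learning under the Gaussian [DKPZ21].

### 1.2 Our techniques.

| | Must accept | Halfspaces | Error | Run-time |
|---|---|---|---|---|
| [RV23] | standard Gaussian | all | $\mathrm{opt}+\epsilon$ | $n^{\tilde O(1/\epsilon^4)}$ |
| [GKK23] | one known strongly log-concave law | all | $\mathrm{opt}+\epsilon$ | $n^{\tilde O(1/\epsilon^2)}$ |
| [GKSV23] | all strongly log-concave laws, and more | through the origin | $O(\mathrm{opt})+\epsilon$ | $\mathrm{poly}(n/\epsilon)$ |
| This work | all strongly log-concave laws | all | $\mathrm{opt}+\epsilon$ | $n^{O(1/\epsilon^2)}$ |

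*Table 1: Tester-learner pairs for arbitrary labels. The laws are isotropic, with constant strong log-concavity parameter.*

**Certifying anti-concentration.** As in [RV23], polynomial regression succeeds once the data is concentrated and anti-concentrated in every direction $v$. We check both properties by a sum-of-squares relaxation over $v$. The difficulty is completeness. For a true unit vector, $v\cdot x$ is log-concave by Prékopa's theorem, so its density is bounded. We need a substitute for Prékopa's theorem when $v$ is described only by a pseudo-expectation.

**Ruling out a steep rise of the density.** We show that the density of $z=v\cdot x$ cannot rise steeply to the right of its mean. Let $\partial$ be differentiation along $v$. A steep rise near $a\ge0$ gives a unit-norm function $F$, located near $z=a$, with $\|(\partial+\lambda)F\|<\lambda$ for a large $\lambda$. By minimizing a suitable energy, we improve $F$ to a function that behaves like $e^{-\xi z}$ for a large $\xi$ and is still located near $a$. On the other hand, we show that such functions must be located to the left of the mean.

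Both steps use the derivative of an energy minimizer as a competing function. Log-concavity bounds its energy through Bochner's identity, which remains valid for pseudo-expectations. A penalty on the degree in $v$ keeps the argument within degree $O(1/\epsilon^2)$.

### 1.3 Comments on the result.

**What is new?** For the Gaussian alone, the logarithms in the exponent of [GKK23] can be removed by known mollification methods [DKN10]. Our contribution is to obtain this run-time with one tester for the whole family.

**What is not covered?** As in [RV23, GKK23], the output is a polynomial threshold function. We do not prove completeness for all log-concave distributions.

### 1.4 Related work.

**Testable learning.** Pairs for a fixed marginal with weaker error guarantees or restricted noise appear in [GKSV24, DKK+23, DKLZ24, DIKL26]. Other function classes are treated in [GKK23, KSV26].

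**Sum-of-squares certificates.** Moment *upper* bounds are certifiable for Poincaré, subgaussian and log-concave distributions [KS17, DHPT25, Sto26]. Certifiable anti-concentration was introduced in [KKK19, RY20], with rotation-invariant examples. The closest work to our Lemma 6 is that of Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan [BKR+24], who also argue directly about pseudo-expectations. Their certificates need almost independent coordinates and take quasi-polynomial time for fixed accuracy. Their family is incomparable with ours.

**Analytic tools.** The $L^2$ approach to log-concavity goes back to [BL76]. Applying Bochner's identity to an eigenfunction is Lichnerowicz's argument, and reusing the derivatives as test functions appears in [Kla23]. The appendix adapts Agmon's decay estimate [Agm82].

## 2 Preliminaries.

### 2.1 Standard definitions.

**Definition 1.** For $\kappa\in(0,1]$, let $\mathcal S_\kappa$ be the family of distributions on $\mathbb R^n$ with mean zero, covariance at least $\kappa I$, and density $e^{-U}$ such that $U(x)-|x|^2/2$ is convex. The value $U=+\infty$ is allowed.

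This family contains the standard Gaussian. After scaling by $\sqrt\kappa$, every isotropic $\kappa$-strongly log-concave distribution belongs to it. Throughout, $n\ge2$. The positive constants $c,C$ and those hidden in $O(\cdot)$ depend only on $\kappa$, and may change from line to line.

**Definition 2.** A *pseudo-expectation of degree $2d$* is a linear functional $\tilde{\mathbb E}$ on real polynomials in $v\in\mathbb R^n$ of degree at most $2d$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}q^2\ge0,\qquad \tilde{\mathbb E}[(|v|^2-1)q]=0$$
whenever these expressions are defined.

Semidefinite programming maximizes $\tilde{\mathbb E}p$ over all pseudo-expectations, to additive error $\epsilon$, in time polynomial in $n^d$, $\log(1/\epsilon)$ and the bit length of $p$ (see [RW17]). We also use $L_1$ regression.

**Theorem 3 ([KKMS08]).** Given a sample $S$ from $\mathbb R^n\times\{\pm1\}$, one can find in time $\mathrm{poly}(|S|,n^m)$ a degree-$m$ polynomial threshold function whose error on $S$ is at most $\frac12\min_{\deg P\le m}\mathbb E_S|P(x)-y|$.

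### 2.2 Universal tester-learner pairs.

For a distribution on example-label pairs, let $\mathrm{opt}$ be the infimum of the errors of all halfspaces $\mathrm{sign}(v\cdot x-w)$.

**Definition 4 (after [RV23, GKSV23]).** Algorithms $(\mathcal A,\mathcal T)$ form a *universal pair* for a family $\mathcal S$, with excess error $\epsilon$, if the following hold for every distribution on example-label pairs.

1. *(Composability)* If $\mathcal T$ accepts with probability at least $1/4$, then with probability at least $0.9$ the output of $\mathcal A$ has error at most $\mathrm{opt}+\epsilon$.
2. *(Completeness)* If the marginal on examples lies in $\mathcal S$, then $\mathcal T$ accepts with probability at least $3/4$.

## 3 A universal tester-learner pair for halfspaces.

**The pair.**

- Let $C_1,C_2,C_3$ be large constants. Set $m=2\lceil22/\epsilon^2\rceil$, $d=\lceil C_1m\rceil$ and $M=\lceil n^{C_2m}\rceil$. For integers $|j|\le m$ define
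$$\varphi(s)=\Big(\frac{\sin s}{s}\Big)^2,\qquad f_j(t)=\varphi(t/\epsilon-j),\qquad R(t)=\frac{(2t/\epsilon)^m}{m!}.$$
Let $p_j$ be $2R$ plus the degree-$(m-1)$ Taylor polynomial of $f_j$ at $0$.
- **Testing algorithm $\mathcal T$.**
  1. Draw a sample $S$ of size $M$.
  2. For each $j$, estimate within $\epsilon$ the maximum of $\tilde{\mathbb E}\,\mathbb E_{x\in S}\,p_j(v\cdot x)$ over pseudo-expectations of degree $2d$.
  3. Accept if and only if every estimate is at most $C_3\epsilon$.
- **Learning algorithm $\mathcal A$.**
  1. Draw 20 independent samples of size $M$ and apply the test to each.
  2. Run the algorithm of Theorem 3, with degree $m$, on the first accepted sample. If there is none, output a constant.

**Theorem 5 (Universal pair with optimal error).** For every $\kappa\in(0,1]$ there are constants $C_1,C_2,C_3$ such that, for all $n\ge2$ and $\epsilon\in(0,1)$, the algorithms above form a universal pair for $\mathcal S_\kappa$ with excess error $O(\epsilon)$. Both use $n^{O(1/\epsilon^2)}$ samples and time. The tester does not look at the labels.

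Rescaling $\epsilon$ gives error $\mathrm{opt}+\epsilon$. The theorem rests on two lemmas, proved in Section 5. The first gives completeness and the second gives composability.

**Lemma 6 (Anti-concentration for pseudo-expectations).** Let $\mu\in\mathcal S_\kappa$, and let $\tilde{\mathbb E}$ have degree $2d$ with $d\ge C/\epsilon^2$. There is a probability measure $\nu$ on $\mathbb R$ with $\int p\,d\nu=\tilde{\mathbb E}\,\mathbb E_\mu\,p(v\cdot x)$ for all polynomials $p$ of degree at most $d$, which satisfies:

- **Concentration:** $\int t^{2k}d\nu\le(2k-1)!!$ for $2k\le d$.
- **Anti-concentration:** $\nu([a,a+\epsilon])\le C\epsilon$ for every real $a$.

**Lemma 7 (Pointwise approximation of thresholds).** We have $f_j+R\le p_j\le f_j+3R$ on $\mathbb R$. Moreover, for every real $w$ there are a polynomial $P$ of degree less than $m$ and an integer $|j|<m$ such that
$$|\mathrm{sign}(t-w)-P(t)|\le C\,(p_j(t)+p_{j+1}(t))\qquad\text{for all }t.$$

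## 4 Technical preliminaries.

In this section, in Sections 5.1–5.3 and in the appendix, $L$ is a sufficiently large integer and $d\ge CL^2$. We assume that $\mu\in\mathcal S_\kappa$ has a smooth potential with
$$I\preceq\nabla^2U\preceq L^2I.\tag{1}$$
Section 5.4 removes this assumption. A quantity is *negligible* if its absolute value is at most $L^{O(1)}e^{-c\sqrt L}$. The symbol $\varrho$ denotes such a bound.

### 4.1 The Hilbert spaces of a pseudo-expectation.

For $j\le d$, let $\mathcal K_j$ be the polynomials in $v$ of degree at most $j$, with inner product $\tilde{\mathbb E}[qq']$, modulo those of norm zero. Let $\Pi_j$ be the orthogonal projection onto $\mathcal K_j$. We call $\mathcal K_j\ominus\mathcal K_{j-1}$ *level $j$*, and let $N$ be the operator that multiplies level $j$ by $j$. We only use levels $O(L^2)$, and choose $d$ to exceed all of them by at least 10.

We have $\sum_i\|v_iq\|^2=\|q\|^2$. So the multiplications by the $v_i$ are well defined, and they are symmetric and commute. The map $q\mapsto vq$ is an isometry, and $X\mapsto v\cdot X$ is a contraction. By symmetry, multiplication by a polynomial of degree $s$ changes the level by at most $s$ in either direction.

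Let $\mathcal H_j$ be the Sobolev space $H^1(\mu)$ of functions $F:\mathbb R^n\to\mathcal K_j$. Unmarked norms and inner products are those of $L^2(\mu)$, summed over components for tuples. Define
$$z=v\cdot x,\qquad \partial F=v\cdot\nabla F,\qquad \nabla_\perp F=\nabla F-v\,\partial F,\qquad \|F\|_*^2=\|\nabla F\|^2+L^2\|F\|^2.$$
Then $\partial z=1$, $\nabla_\perp z=0$ and $\|\nabla F\|^2=\|\partial F\|^2+\|\nabla_\perp F\|^2$. We verify identities for compactly supported smooth functions. They extend by density to $H^1(\mu)$ or $H^2(\mu)$, as appropriate.

**Observation 8.** Let $\|\cdot\|_\circ$ be a Hilbert seminorm for which the levels are orthogonal. Suppose that a linear map $T$ changes levels by at most 4 and that $\|TF\|\le\|F\|_\circ$. If $\phi$ is $\beta$-Lipschitz, then $\|[\phi(N),T]F\|\le C\beta\|F\|_\circ$.

*Proof.* With subscripts denoting levels, the commutator applied to $F$ is
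$$\sum_{|s|\le4}\sum_j(\phi(j+s)-\phi(j))(TF_j)_{j+s}.$$
For each $s$, the inner terms are orthogonal. ∎

### 4.2 Consequences of strong log-concavity.

We use two standard consequences of (1) [BGL14]. The first is the Poincaré inequality $\|F-\mathbb EF\|\le\|\nabla F\|$, applied coordinatewise. The second is that the Langevin semigroup $P_t$ of $\mu$ contracts Lipschitz constants by a factor $e^{-t}$. Hence the Stein kernel $\tau_{ij}=\int_0^\infty\nabla_jP_tx_i\,dt$ satisfies
$$\|\tau(x)\|_{\rm op}\le1,\qquad \mathbb E[x_if]=\sum_j\mathbb E[\tau_{ij}\nabla_jf].$$

**Proposition 9.** We have $\|zF\|\le\|F\|+2\|\nabla F\|$, and $\tilde{\mathbb E}\,\mathbb Ez^{2k}\le(2k-1)!!$ for $2k\le d$.

*Proof.* The identity for $\tau$ gives
$$\|zF\|^2=\sum_{i,j}\langle\tau_{ij}v_iF,v_jF\rangle+2\langle v\cdot\tau\nabla F,zF\rangle\le\|F\|^2+2\|\nabla F\|\|zF\|,$$
which implies the first bound. It also gives
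$$\tilde{\mathbb E}\,\mathbb Ez^{2k}=(2k-1)\langle vz^{k-1},\tau vz^{k-1}\rangle\le(2k-1)\tilde{\mathbb E}\,\mathbb Ez^{2k-2}.\qquad∎$$

The first bound with $v=e_i$, together with Rellich's theorem, shows that $H^1(\mu)$ embeds compactly in $L^2(\mu)$. Our minimization problems below have minimizing sequences bounded in $H^1$ and weakly lower semicontinuous objectives. Their minima over unit vectors are therefore attained.

For real $\xi$ and $0<\alpha\le1$, define the commuting operators
$$B_0=\sqrt\alpha\,(\partial+\xi),\qquad (B_1,\dots,B_n)=\nabla_\perp,$$
and write $B^*B=\sum_iB_i^*B_i$.

**Proposition 10 (Bochner's identity).** Let $F\in H^2(\mu)$ and $W=\alpha v(\partial+\xi)F+\nabla_\perp F$. Then
$$\|B^*BF\|^2=\sum_{i,j}\|B_iB_jF\|^2+\langle W,\nabla^2U\,W\rangle.$$

*Proof.* Up to a scalar summand, $B_i=b_i\cdot\nabla$, where $b_0=\sqrt\alpha v$ and $b_i=e_i-v_iv$. Since $\nabla_k^*=-\nabla_k+\nabla_kU$, we have $[B_i,B_j^*]=b_i^\top\nabla^2U\,b_j$. Apply this in $\sum_{i,j}\langle B_iF,B_iB_j^*B_jF\rangle$, and use $B_iB_j=B_jB_i$ and $\sum_ib_iB_iF=W$. ∎

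## 5 Proving the two main lemmas.

Fix the constants
$$\ell=\kappa/14,\qquad \theta=\kappa^2/42,\qquad b=\theta^2/16.$$

### 5.1 Propositions about energy minimizers.

Let $L^{-2}\le\alpha\le1$ and $|\xi|\le L$. Let $\chi(t)$ be either $-\theta t$, or $(t-a)^2$ with $0\le a\le L$. For integers $D_0,\Delta$, put $D=D_0+\Delta$ and $\phi(j)=\beta(j-D_0)_+$. On $\mathcal H_D$ consider the quadratic forms
$$Q_0(F)=\alpha\|(\partial+\xi)F\|^2+\|\nabla_\perp F\|^2+\langle F,\chi(z)F\rangle,\qquad Q(F)=Q_0(F)+\langle F,\phi(N)F\rangle.$$
The operator associated with $Q$ is $H=B^*B+\chi(z)+\phi(N)$.

Let $G$ minimize $Q$ over unit vectors, let $E=Q(G)$, and put $\mathcal R(F)=Q(F)-E\|F\|^2$. Thus $\mathcal R\ge0$ on $\mathcal H_D$, and its bilinear form satisfies $\mathcal R(G,\cdot)=0$.

We call $Q$ *admissible* if $E\le1$, $\Delta\ge L^{3/2}$, and there is $P\in[1,L^2]$ such that $\beta=4P/\Delta$ and
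$$\|F\|_*^2\le25L^2\big(Q_0(F)+P\|F\|^2\big)\qquad\text{for all }F\in\mathcal H_D.\tag{2}$$
For such forms, the penalty $\phi$ keeps the minimizer away from the top levels.

**Proposition 11.** Let $Q$ be admissible and $\tilde G=\Pi_{D-4}G$. Then $\|G\|_{H^2}\le L^{O(1)}$, and both $\|G-\tilde G\|_{H^2}$ and $\|(H-E)\tilde G\|$ are negligible.

*Proof.* See Appendix A. ∎

We may therefore differentiate $\tilde G$, or multiply it by $z$, without leaving $\mathcal H_D$.

**Proposition 12.** Let $Q$ be admissible, $u=(\partial+\xi)G$ and $\tilde u=(\partial+\xi)\tilde G$. Then
$$\alpha\mathcal R(\tilde u)+\tfrac12\alpha^2\|u\|^2\le-\alpha\langle u,\chi'(z)G\rangle+C\beta^2\|\nabla G\|^2+\varrho.\tag{3}$$
If $\chi(t)=(t-a)^2$, then every $F\in\mathcal H_D$ also satisfies
$$\alpha\,|\langle\partial F,G\rangle-\langle F,\partial G\rangle|\le C\sqrt{\mathcal R(F)\,(\alpha+\beta\|G\|_{H^1})}+C\beta\|F\|\|G\|_{H^1}+\varrho\|F\|_{H^1}.\tag{4}$$

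*Proof.* Put $X_i=B_i\tilde G\in\mathcal H_D$ and $W=\alpha v\tilde u+\nabla_\perp\tilde G$. Expand $\langle B^*B\tilde G,(H-E)\tilde G\rangle$ using Proposition 10, and move each $B_i$ past $\chi(z)+\phi(N)$. This gives
$$\sum_i\mathcal R(X_i)+\langle W,\nabla^2U\,W\rangle=\langle B^*B\tilde G,(H-E)\tilde G\rangle-\alpha\langle\tilde u,\chi'(z)\tilde G\rangle+\sum_i\langle X_i,[\phi(N),B_i]\tilde G\rangle.$$
The left side is at least $\alpha\mathcal R(\tilde u)+\|W\|^2$, where $\|W\|^2=\alpha^2\|\tilde u\|^2+\|\nabla_\perp\tilde G\|^2$. The first term on the right is negligible. By Observation 8, the last sum is at most
$$C\beta\big(\alpha\|\tilde u\|+\|\nabla_\perp\tilde G\|\big)\|\nabla G\|\le\tfrac12\|W\|^2+C\beta^2\|\nabla G\|^2.$$
Replacing $\tilde u,\tilde G$ by $u,G$ outside $\mathcal R$ costs a negligible amount. This proves (3).

For (4), put $y=z-a$. Since $[B_0,y]=\sqrt\alpha$ and the other $B_i$ commute with $y$,
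$$\mathcal R(F,y\tilde G)=\alpha\big(\langle\partial F,\tilde G\rangle-\langle F,\partial\tilde G\rangle\big)+\langle F,[\phi(N),z]\tilde G\rangle+\langle yF,(H-E)\tilde G\rangle.$$
By Observation 8 and Proposition 9, $\|[\phi(N),z]\tilde G\|\le C\beta\|G\|_{H^1}$. Also $\|yG\|^2\le E\le1$. Taking $F=y\tilde G$ makes the first term $\alpha\|\tilde G\|^2$, so
$$\mathcal R(y\tilde G)\le C(\alpha+\beta\|G\|_{H^1}).$$
For general $F$, the Cauchy–Schwarz inequality for $\mathcal R$ now gives (4). ∎

### 5.2 Approximate exponentials lie to the left of the mean.

**Proposition 13.** For $1\le\xi\le L-1$ and every unit $F\in\mathcal H_{2L^2}$,
$$\xi^{-1}\|(\partial+\xi)F\|^2+\|\nabla_\perp F\|^2\ge\theta\langle F,zF\rangle+\theta^2.$$

*Proof.* For $r\in[0,L-1]$, let $Q_0^r$ be the form $Q_0$ with $\alpha=1/(1+r)$, $\xi=\ell+r$ and $\chi(t)=-\theta t$. Since $\alpha\le1/\xi$, it suffices to prove $Q_0^r\ge\theta^2$ on unit vectors of $\mathcal H_{2L^2}$.

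*The case $r=0$.* Let $F$ be a unit vector, $h=\|(\nabla+\ell v)F\|$, $q=\mathbb EF$ and $F_1=F-q$. The Poincaré inequality gives $\|F_1\|\le\|\nabla F\|\le h+\ell$.

The function $F_2=F_1+\ell zq$ has mean zero and gradient $(\nabla+\ell v)F-\ell vF_1$. Hence $\|F_2\|\le h+\ell(h+\ell)$. The covariance assumption and Proposition 9 give
$$\kappa(1-(h+\ell)^2)\le\kappa\|q\|^2\le\|zq\|^2\le1.$$
Using $\langle q,zq\rangle=0$ and Proposition 9 again,
$$\begin{aligned}\langle F,zF\rangle&=-2\ell\|zq\|^2+2\langle zq,F_2\rangle+\langle F_1,zF_1\rangle\\&\le-2\ell\kappa+2h+7(h+\ell)^2\le-3\theta+2h+14h^2.\end{aligned}$$
Since $14\theta\le1/3$, we obtain
$$Q_0^0(F)\ge\tfrac23h^2-2\theta h+3\theta^2\ge\tfrac32\theta^2.\tag{5}$$

*A crude bound.* Since $\alpha\ge1/L$, Proposition 9 gives
$$Q_0^r(F)\ge\frac{\|\nabla F\|^2}{2L}-(L+1)\|F\|^2-2\|F\|\|\nabla F\|\ge\frac{\|\nabla F\|^2}{4L}-6L\|F\|^2.\tag{6}$$
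Both (5) and (6) hold on every space $\mathcal H_D$ under consideration.

*Improving the bound.* Let $1\le p\le24L$ and $\Delta=\lceil K\sqrt p\,L^{3/2}\rceil$, where $K$ is a large constant. Suppose that $Q_0^r\ge-p$ on unit vectors of $\mathcal H_{D_0+\Delta}$ for all $r$. We claim that, for all $r$,
$$Q_0^r\ge\tfrac54\theta^2-\tfrac14\theta^2p\qquad\text{on unit vectors of }\mathcal H_{D_0}.\tag{7}$$

The hypothesis and (6) imply (2) with $P=2p$. Add the penalty with $\beta=8p/\Delta$, and let $E(r)$ be the minimum of the resulting form. By (6), the minimizers are bounded in $H^1$ uniformly in $r$, so $E(r)$ is Lipschitz.

Consider a point of differentiability with $E(r)<1$. There the form is admissible, and (6) gives $\|\nabla G\|\le CL$. The derivative of the minimum equals the derivative of the form at a minimizer. So (3), with $\chi'=-\theta$, gives
$$E'(r)=2\alpha\langle u,G\rangle-\alpha^2\|u\|^2\ge(\theta^{-1}-1)\alpha^2\|u\|^2-C\beta^2L^2-\varrho\ge-C\beta^2L^2-\varrho.$$
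Integrating from (5) yields
$$\min(E(r),1)\ge\tfrac32\theta^2-Cp/K^2-L\varrho.$$
The penalty vanishes on $\mathcal H_{D_0}$, so (7) follows for large $K$ and $L$.

*Iteration.* By (6), we may start with the least power $p$ of 4 that is at least $6L$. While $p>1$, (7) replaces $p$ by $p/4$. At $p=1$ it gives the bound $\theta^2$. The successive values of $\Delta$ decrease geometrically and sum to $O(L^2)$. So we can start at level $O(L^2)$ and finish at level $2L^2$. ∎

### 5.3 There is no steep rise to the right of the mean.

**Proposition 14.** Let $\eta\in(0,1)$, $0\le a\le L$ and $C\eta^{-13}\le\lambda\le c\eta^2L$. Every unit $F\in\mathcal H_{L^2}$ satisfies
$$\frac b{\lambda^2}\|(\partial+\lambda)F\|^2+\|\nabla_\perp F\|^2+\|(z-a)F\|^2\ge(1-\eta)b.\tag{8}$$

*Proof.* Take $D_0=\Delta=L^2$ and $\beta=4/L^2$. For unit $F\in\mathcal H_{2L^2}$, let $\mathcal L(F)$ be the left side of (8) plus $\langle F,\phi(N)F\rangle$. Define
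$$V(F)=\|\partial F\|^2-\langle F,\partial F\rangle^2=\min_{s\in\mathbb R}\|(\partial+s)F\|^2,$$
$$\psi(s)=\frac{\eta b}8\Big(1-(1+s)^{-1/4}+\Big(\frac{1+s}{\lambda^2}\Big)^{1/5}\Big).$$
On $[0,\infty)$ the function $\psi$ is nonnegative, increasing and concave, and $\psi(\lambda^2)\le\eta b/2$.

Suppose that $F_0$ violates (8). Then $V(F_0)\le\lambda^2$. Let $G$ minimize $\mathcal L(F)+\psi(V(F))$ over unit vectors of $\mathcal H_{2L^2}$, and write
$$V=V(G),\qquad \zeta=\langle G,\partial G\rangle,\qquad \omega=\psi'(V).$$
Comparison with $F_0$ gives $\mathcal L(G)+\psi(V)\le(1-\eta/2)b$. In particular $|\lambda+\zeta|\le(1-\eta/4)\lambda$, and so
$$\eta\lambda/4\le-\zeta\le2\lambda,\qquad \|\nabla_\perp G\|^2\le b,\qquad \|(z-a)G\|^2\le b,\qquad \|G\|_{H^1}\le C\lambda.\tag{9}$$
We will show that $V\le C\eta^{-12}$, and then contradict Proposition 13.

*Step 1: $G$ minimizes an admissible form.* Put $\alpha=b/\lambda^2+\omega\in[L^{-2},1]$. Completing the square gives
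$$\frac b{\lambda^2}\|(\partial+\lambda)F\|^2+\omega\|(\partial-\zeta)F\|^2=\alpha\|(\partial+\xi)F\|^2+k\|F\|^2,$$
where $k\ge0$ and $\xi$ is a convex combination of $\lambda$ and $-\zeta$. Let $Q$ be the form with these $\alpha,\xi$ and with $\chi(t)=(t-a)^2$.

For unit $F$ we have $V(F)=\|(\partial-\zeta)F\|^2-\langle F,(\partial-\zeta)F\rangle^2$. The minimality of $G$ and the concavity of $\psi$ therefore imply
$$0\le\mathcal L(F)-\mathcal L(G)+\omega(V(F)-V)=Q(F)-Q(G)-\omega\langle F,(\partial-\zeta)F\rangle^2.$$
Thus $G$ minimizes $Q$. By homogeneity, every $F\in\mathcal H_{2L^2}$ satisfies
$$\omega\langle F,(\partial-\zeta)F\rangle^2\le\|F\|^2\mathcal R(F).\tag{10}$$
Moreover, $E\le\mathcal L(G)+\omega V\le\mathcal L(G)+\psi(V)\le1$. The form $Q_0(F)$ is nonnegative and at least $\|\nabla F\|^2/(2L^2)-\|F\|^2$. So (2) holds with $P=1$, and $Q$ is admissible.

*Step 2: $V$ is small.* Let $w=\tilde u-(\xi+\zeta)G$. Then $w$ is negligibly close in $L^2$ to $(\partial-\zeta)G$, its $H^1$ norm is $L^{O(1)}$, and $\mathcal R(w)=\mathcal R(\tilde u)$. We have $\alpha V\le\alpha\|u\|^2\le1$ and $\beta\lambda\le C\sqrt\alpha$. Together with (3) and (9), these give
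$$\|w\|\le C\alpha^{-1/2},\qquad \mathcal R(w)\le C\alpha^{-1/2}.$$
Apply (10) to $F=G+sw$ and let $s\to0$. Since $\mathcal R(G+sw)=s^2\mathcal R(w)$,
$$|\langle w,(\partial-\zeta)G\rangle+\langle G,(\partial-\zeta)w\rangle|\le C\alpha^{-1/4}\omega^{-1/2}.$$
Next apply (4) to $F=w$. Using $\beta\lambda\le C\sqrt\alpha$ once more,
$$|\langle w,(\partial-\zeta)G\rangle-\langle G,(\partial-\zeta)w\rangle|\le C\alpha^{-3/4}+C\sqrt{\beta\lambda}\,\alpha^{-5/4}.$$
Up to a negligible error, $\langle w,(\partial-\zeta)G\rangle$ equals $V$. Adding the two bounds and using $\omega\le\alpha\le1$ gives
$$1+V\le C\omega^{-3/4}+C\sqrt{\beta\lambda}\,\omega^{-5/4}.$$
In the first term use $\omega\ge c\eta(1+V)^{-5/4}$. In the second use $\omega\ge c\eta(1+V)^{-4/5}\lambda^{-2/5}$. We get
$$1+V\le C\eta^{-3/4}(1+V)^{15/16}+C\eta^{-5/4}\frac\lambda L(1+V).$$
By the upper bound on $\lambda$, the last term is at most $(1+V)/2$. Hence $V\le C\eta^{-12}$.

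*Step 3: the contradiction.* By (9), $\langle G,zG\rangle\ge a-\sqrt b\ge-\theta/4$. Proposition 13, applied to $G$ with parameter $-\zeta$, gives
$$\frac{4V}{\eta\lambda}+\frac{\theta^2}{16}\ge\frac34\theta^2.$$
This is impossible once $\lambda$ is a sufficiently large multiple of $\eta^{-13}$. ∎

### 5.4 Proof of the anti-concentration lemma (Lemma 6).

*Smoothing.* Let $X\sim\mu$, where $\mu\in\mathcal S_\kappa$ is now arbitrary. The functional $p\mapsto\tilde{\mathbb E}\,\mathbb Ep(v\cdot X)$ is nonnegative on squares of degree at most $2d$. Gauss quadrature therefore provides a probability measure $\nu$ that represents it up to degree $d$.

Let $L$ be the larger of $\lceil1/\epsilon\rceil$ and a large integer constant. Put $X'=\sqrt{1-L^{-2}}X+Z/L$, with $Z$ an independent standard Gaussian. Its potential is smooth, with Hessian
$$L^2I-L^4\,\mathrm{Cov}\big(\sqrt{1-L^{-2}}X\mid X'\big).$$
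An $s$-strongly log-concave law has covariance at most $I/s$ [BL76]. So this conditional covariance is at most $L^{-2}(1-L^{-2})I$. Thus the law of $X'$ belongs to $\mathcal S_\kappa$ and satisfies (1).

By the constraint $|v|^2=1$, the same smoothing applied to $\nu$ gives a measure $\nu'$ that represents $X'$ up to degree $d$. The moment bound of Proposition 9 applies to $\nu'$. That bound holds for every amount of smoothing, so letting the smoothing tend to zero proves concentration for $\nu$.

For anti-concentration, substitute $F=p(z)$ in Proposition 14. For $\deg p\le L^2$ this gives
$$-\int(p^2)'\,d\nu'\le\int\Big(\frac{(p')^2}\lambda+\eta\lambda p^2+\frac\lambda b(t-a)^2p^2\Big)d\nu'.\tag{11}$$

*One scale.* Let $K$ be a large constant, and assume $L\ge K^2$. Until $K$ is fixed below, the constants $C$ do not depend on it. Set
$$\sigma_0=K/L,\qquad A=\max\Big(1,\ \sup_t\nu'([t,t+\sigma_0])/\sigma_0\Big).$$
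Fix $a\in[0,L]$. For $\sigma\in[\sigma_0,1/K]$ put
$$\delta=\max\big(\sigma,1/(\sigma L)\big)^{1/40},\qquad \eta=\delta^2,\qquad \lambda=\frac1{\delta\sigma},\qquad s=\frac{t-a}\sigma.$$
Then $\delta\le K^{-1/40}$ and $\delta^{-41}\le\lambda\le\delta^{39}L$, so (11) applies. The definition of $A$ gives
$$\int\frac{d\nu'(t)}{1+s^2}\le CA\sigma.\tag{12}$$

Fix a smooth $g:\mathbb R\to[0,1]$ that is supported in $[-3,-1/2]$ and equals 1 on $[-2,-1]$. Obtain $h$ from $g$ by a smooth even cutoff of its Fourier transform at frequency $1/\delta$. Since $\hat g$ is a Schwartz function,
$$|h(s)-g(s)|+|h'(s)-g'(s)|\le\frac{C\delta}{1+s^2},\qquad \|h^{(j)}\|_\infty\le C\delta^{-j}\quad(j\ge0).$$

Let $f(t)=h(s)$, so that $|f^{(j)}|\le C\lambda^j$. Let $p$ be its Taylor polynomial at $t=0$ of degree $k=L^2$. By Taylor's theorem and the moment bound, each of $f-p$, $f'-p'$ and $(t-a)(f-p)$ has $L^2(\nu')$ norm at most
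$$L^{O(1)}\lambda^k\sqrt{2^k/k!}\le L^{O(1)}\big(\sqrt{2e}\,\lambda/L\big)^k.$$
This is negligible, so (11) holds for $f$ up to a negligible error.

By (12), the right side of (11) for $f$ is at most
$$CA\Big(\frac1{\lambda\sigma}+\eta\lambda\sigma+\lambda\sigma^3\Big)\le CA\delta.$$
Replacing $h$ by $g$ on the left costs another $CA\delta$. Since $\delta\ge L^{-1/80}$ absorbs the negligible error,
$$\frac1\sigma\int(g^2)'(s)\,d\nu'(t)\ge-CA\delta.\tag{13}$$

*Summing over scales.* Define
$$\rho(\sigma)=\int\frac{g((t-a)/\sigma)^2}{a-t}\,d\nu'(t).$$
The left side of (13) equals $\sigma\rho'(\sigma)$. We also have $\rho(1/K)\le2K$ and $\int_{\sigma_0}^{1/K}\delta\,d\sigma/\sigma\le80K^{-1/40}$. Therefore
$$\frac{\nu'([a-2\sigma_0,a-\sigma_0])}{2\sigma_0}\le\rho(\sigma_0)\le2K+CAK^{-1/40}.$$

The same argument for $-X'$ bounds the reflected intervals. Every remaining interval of length $\sigma_0$ lies in $\{|t|\ge L/2\}$, which has mass at most $4/L^2\le\sigma_0$. Hence $A\le4K+CAK^{-1/40}$. Since $A$ is finite, fixing $K$ large enough gives $A\le8K$.

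Finally, the smoothing noise is at most $1/L$ in absolute value with probability more than $1/2$. So the $\nu$-mass of an interval of length $1/L$ is at most twice the $\nu'$-mass of an interval of length $3/L$, which is $O(1/L)$. An interval of length $\epsilon$ is covered by at most $2\epsilon L$ intervals of length $1/L$. The whole argument needs only $d\ge CL^2$, and $L^2=O(1/\epsilon^2)$. ∎

### 5.5 Proof of the approximation lemma (Lemma 7).

We use mollification, as in [DKN10]. The function $\varphi$ is the characteristic function of a distribution on $[-2,2]$. Hence $|f_j^{(k)}|\le(2/\epsilon)^k$, and the first claim follows from Taylor's theorem.

If $|w|>m\epsilon/2$, take $P=-\mathrm{sign}(w)$. The error vanishes unless $|t|\ge|w|$, and for such $t$ we have $R(t)\ge1$.

Otherwise take $j=\lfloor w/\epsilon\rfloor$. Let $\Phi$ be the convolution of $\mathrm{sign}$ with the probability density proportional to $\varphi(s/2)^2$. This density has Fourier support in $[-2,2]$ and decays as $s^{-4}$. So
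$$|\Phi^{(m)}|\le C2^m,\qquad |\Phi(s)-\mathrm{sign}(s)|\le \frac C{1+s^2}.$$
Let $P$ be the degree-$(m-1)$ Taylor polynomial of $\Phi((t-w)/\epsilon)$ at $0$. Since $\varphi(s)+\varphi(s-1)\ge c/(1+s^2)$, we get
$$|\mathrm{sign}(t-w)-P(t)|\le C\big(f_j(t)+f_{j+1}(t)+R(t)\big)\le C\big(p_j(t)+p_{j+1}(t)\big).\qquad∎$$

## 6 Proof of the main theorem.

### 6.1 Deducing Theorem 5 from the two lemmas.

**Run-time.** Each test solves $2m+1$ semidefinite programs of size $n^{O(m)}$. The sample size and the cost of regression are also $n^{O(m)}$, and $m=O(1/\epsilon^2)$.

**Completeness.** Let the marginal be $\mu\in\mathcal S_\kappa$. Fix any pseudo-expectation of degree $2d$, and take $\nu$ from Lemma 6. Anti-concentration and the bound $\varphi(s)\le2/(1+s^2)$ give $\int f_j\,d\nu\le C\epsilon$. Concentration gives
$$\int R\,d\nu\le\frac{(2/\epsilon^2)^{m/2}}{(m/2)!}\le\Big(\frac{4e}{m\epsilon^2}\Big)^{m/2}\le2^{-m}\le\epsilon.$$
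By Lemma 7, it follows that
$$\tilde{\mathbb E}\,\mathbb E_\mu\,p_j(v\cdot x)\le C\epsilon.\tag{14}$$

We now pass to the sample. The coefficient of $t^k$ in $p_j$ has absolute value at most $2(2/\epsilon)^k/k!$, and $|\tilde{\mathbb E}v_{i_1}\cdots v_{i_k}|\le1$. So, simultaneously for all $j$ and $\tilde{\mathbb E}$, replacing $\mu$ by $S$ changes the left side of (14) by at most
$$\sum_{k\le m}\frac{2(2/\epsilon)^k}{k!}\sum_{i_1,\dots,i_k}\big|(\mathbb E_S-\mathbb E_\mu)\,x_{i_1}\cdots x_{i_k}\big|.$$
By Hölder's inequality and concentration along the coordinate axes, a monomial of degree $k$ has variance at most $2^kk!$. Using $(8/\epsilon^2)^k/k!\le e^{8/\epsilon^2}$, the displayed sum has expectation at most $n^m2^{O(m)}/\sqrt M$. For large $C_2$, it is at most $\epsilon$ with probability $0.99$. For large $C_3$, the tester then accepts.

**Composability.** Evaluation at a unit vector is a pseudo-expectation. An accepted sample therefore satisfies $\mathbb E_S\,p_j(v\cdot x)\le(C_3+1)\epsilon$ for every $j$ and every unit $v$. By Lemma 7, every halfspace is within $O(\epsilon)$ of a degree-$m$ polynomial in $L_1(S)$. By Theorem 3, the output's error on $S$ exceeds that of the best halfspace on $S$ by $O(\epsilon)$ at most.

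Degree-$m$ polynomial threshold functions include halfspaces and have VC dimension at most $(n+1)^m$. For large $C_2$, with probability $0.99$ their empirical errors on all 20 samples are within $\epsilon$ of their true errors. If $\mathcal T$ accepts with probability at least $1/4$, some sample is accepted except with probability $(3/4)^{20}<0.01$. So with probability at least $0.9$ the output has error at most $\mathrm{opt}+O(\epsilon)$. ∎

### 6.2 Further distributions that are accepted.

Inequality (14) and the moment bounds used for sampling are linear in $\mu$. The same tester therefore accepts every mixture of members of $\mathcal S_\kappa$.

Also, $p_j$ is a nonnegative univariate polynomial, and hence a sum of squares. So $\tilde{\mathbb E}p_j(v\cdot x)\ge0$ for each $x$. After increasing $C_2$ and $C_3$, Theorem 5 thus extends to all distributions whose density is at most a fixed constant times that of such a mixture. These need not be log-concave or have connected support.

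## Appendix A. Proof of Proposition 11.

*A weighted estimate.* Let $\Gamma_j=\exp(\gamma(j-D_0-\Delta/2)_+)$ with $\gamma=c/L$, and let $\Gamma$ multiply level $j$ by $\Gamma_j$. Suppose that $F\in\mathcal H_D$ satisfies $\mathcal R(F,\cdot)=\langle J,\cdot\rangle$ on $\mathcal H_D$. We claim that
$$\|\Gamma F\|_*\le L^{O(1)}(\|F\|+\|\Gamma J\|).\tag{15}$$

Write $Y=\Gamma F$. Since $\mathcal R$ is symmetric,
$$\langle\Gamma J,Y\rangle=\mathcal R(F,\Gamma^2F)=\sum_{j,k}\cosh\!\Big(\log\frac{\Gamma_j}{\Gamma_k}\Big)\mathcal R(Y_j,Y_k).$$
The off-diagonal terms come only from $Q_0$ and vanish when $|j-k|>4$. Proposition 9 gives $|Q_0(Y_j,Y_k)|\le C\|Y_j\|_*\|Y_k\|_*$. So the sum is at least $\mathcal R(Y)-C\gamma^2\|Y\|_*^2$.

Next, $E\le P$, and $\phi(j)\ge2P$ wherever $\Gamma_j>1$. Hence (2) gives
$$\mathcal R(Y)\ge\frac{\|Y\|_*^2}{25L^2}+\langle Y,(\phi(N)-2P)Y\rangle\ge\frac{\|Y\|_*^2}{25L^2}-2P\|F\|^2.$$
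For small $c$ we conclude that
$$\frac{\|Y\|_*^2}{50L^2}\le2P\|F\|^2+\|\Gamma J\|\|Y\|,$$
which proves (15). Squaring and summing extends (15) to tuples, with no dependence on their length. Taking $F=G$ and $J=0$ gives $\|\Gamma G\|_*\le L^{O(1)}$.

*Second derivatives.* The minimizer solves $\Pi_D(H-E)G=0$. This is a finite, strongly elliptic system with smooth coefficients, so $G$ is smooth. Differentiating the equation gives
$$\Pi_D(H-E)\nabla G=J,\qquad J=-\Pi_D\big(\nabla^2U\,W+v\chi'(z)G\big),$$
where $W=\alpha v(\partial+\xi)G+\nabla_\perp G$. The map $G\mapsto J$ changes levels by at most 2, and $\Gamma$ varies by a bounded factor over such a range. Decomposing into levels as in Observation 8, we find from (1) and Proposition 9 that
$$\|\Gamma J\|\le L^{O(1)}\|\Gamma G\|_*\le L^{O(1)}.$$

To apply (15), we must check that $F=\nabla G$ lies in $H^1$. Let $h$ be a smooth, compactly supported scalar function with $0\le h\le1$ and $|\nabla h|\le1$. The product rule gives
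$$\mathcal R(hF)=\langle J,h^2F\rangle+\sum_i\|(b_i\cdot\nabla h)F\|^2\le\|J\|\|F\|+\|F\|^2.$$
By (2), $\|hF\|_*$ is bounded independently of $h$. Letting $h$ exhaust $\mathbb R^n$ shows that $F\in H^1$. Now (15) yields $\|\Gamma G\|_{H^2}\le L^{O(1)}$.

*Truncation.* Since $\Delta\ge L^{3/2}$, we have $\Gamma_j\ge e^{c\sqrt L}$ for $j>D-4$. So $\|G-\tilde G\|_{H^2}$ is negligible. The function $(H-E)\tilde G$ has level at most $D$, and therefore
$$(H-E)\tilde G=-\Pi_D(H-E)(G-\tilde G).$$
By (1) and Propositions 9 and 10, on functions of level at most $D$ the operator $H-E$ maps $H^2$ to $L^2$ with norm $L^{O(1)}$. Hence $\|(H-E)\tilde G\|$ is negligible as well. ∎
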